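# Faber's theorem for interpolation neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single hidden layer network with $n$ neurons can interpolate $n$ samples, and in one variable threshold and ReLU interpolants can be made to converge for every continuous target. We prove that this fails on $\mathbb R^d$, $d\ge2$, for threshold, ReLU and higher power neurons, however the weights and the nodes are chosen. If a hidden layer approximates Lipschitz functions to accuracy $\delta$, then every projection onto its span has norm at least $1/\delta$, up to logarithms. A stable linear rule that interpolates $n$ samples needs about $\delta^{-d}$ neurons in addition to $n$. The same bounds hold on a cube, with a logarithmic loss in the width. For the $L$ random neurons of an extreme learning machine, the least norm of a projection is $\sqrt L$ up to logarithms, the largest order possible in dimension $L$.

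**Keywords:** Neural networks; Interpolation; Lebesgue constant; Extreme learning machine

## 1. Introduction

Single hidden layer feed-forward networks (SLFNs) are used both to approximate functions and to memorize data. With $L$ hidden neurons they have the form

$$F(z)=\sum_{i=1}^{L}c_i\,\sigma(w_i\cdot z+b_i),\qquad z\in\mathbb R^d. \tag{1}$$

For the usual activations they approximate every continuous function on a compact set, and $n$ neurons suffice to match $n$ samples [9,17]. The extreme learning machine (ELM) [10] draws the hidden parameters $w_i,b_i$ at random and finds the $c_i$ from a linear system.

Cao, Lin and Xu [3] pointed out that a network which interpolates a function need not approximate it. They asked for networks that do both, and studied the problem on $[0,1]$, with a width governed by the separation radius of the nodes. On an interval, threshold and ReLU networks behave well, since step function and broken line interpolants converge for every continuous target. Polynomials behave in the opposite way. Faber [6] proved that no array of nodes makes Lagrange interpolation converge for all continuous functions. The Kharshiladze–Lozinskii theorem extends this to all projections [4], and convergence returns only when extra degrees of freedom are allowed [5].

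In several variables much is known about approximation alone. Fixed hidden layers attain the optimal Sobolev rates in $L^2$ [12,16], and trained hidden layers attain them in the uniform norm [14]. These results do not bound an interpolation operator in the uniform norm. Holzmüller [7] proved that interpolation amplifies noise when the numbers of features and samples are close, but his nodes are random. This leaves a basic question: can the neurons and the nodes be chosen so that exact interpolation converges for every continuous target?

We show that on $\mathbb R^d$ they cannot. On a cube, a convergent scheme could have at best logarithmic accuracy. To our knowledge these are the first lower bounds that apply to all hidden layers and all nodes. No separation, regularity or size condition is imposed on the weights.

Section 2 states the results and Section 3 draws conclusions. The proofs are in the Appendix.

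## 2. Main results

Fix integers $d\ge2$ and $k\ge0$. Let $\sigma(t)=t^k$ for $t>0$ and $\sigma(t)=0$ for $t\le0$. Thus $k=0$ gives the threshold sigmoid and $k=1$ the ReLU. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $d$ and $k$.

We work either on the cube $\Omega=[-1,1]^d$ or on $\mathbb R^d$, with the respective norms

$$\|f\|=\sup_{z\in\Omega}|f(z)|,\qquad\qquad \|f\|=\sup_{z\in\mathbb R^d}\frac{|f(z)|}{(1+|z|)^k}.$$

The weight in the second norm is the growth of one neuron. It corresponds to the uniform norm under the standard lifting of networks to a sphere [1]. Let $\mathcal X$ be the space of functions of finite norm, taken continuous if $k\ge1$ and Borel if $k=0$.

Let $V$ be the span of $L$ arbitrary neurons $\sigma(w_i\cdot z+b_i)$. Its *accuracy* is

$$\delta(V)=\sup\Big\{\inf_{F\in V}\|f-F\|:\ f\text{ is 1-Lipschitz and supported in }\Omega\Big\}.$$

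We have $0<\delta(V)\le1$. In both settings suitable hidden layers make $\delta(V)$ arbitrarily small (for $\mathbb R^d$ see [15]).

An *interpolation rule* with nodes $z_1,\dots,z_n$ is an operator

$$If=\sum_{i=1}^n f(z_i)\,l_i,\qquad l_i\in V,\quad l_i(z_i)=1,\quad l_i(z_j)=0\ \ (j\ne i). \tag{2}$$

Its norm on $\mathcal X$ is the Lebesgue constant. It is a projection onto a subspace of $V$ whose codimension is at most the *surplus* $L-n$. Our main result covers all such projections. Put $\gamma=2k+d+4$.

**Theorem 1.** *Let $P$ be a linear projection of $\mathcal X$ onto a nonzero subspace of codimension at most $s$ in $V$, and let $\delta=\delta(V)$. Then*

$$\|P\|\,\Big(\delta+\sqrt{s\,\delta^{d}}\Big)\ \ge\ \begin{cases}c\,\big(\log(2/\delta)\big)^{-\gamma}&\text{on }\mathbb R^d,\\[2pt] c\,(\log 2L)^{-\gamma}&\text{on }\Omega.\end{cases} \tag{3}$$

A linear rule $P:\mathcal X\to V$ that is near best, in the sense that $\|f-Pf\|\le M\operatorname{dist}(f,V)$, is a projection onto $V$ of norm at most $M+1$. So the case $s=0$ also shows that the constant of near best approximation is at least $1/\delta$, up to logarithms.

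Consider now a sequence of rules $I_j$ of the form (2), with $n_j$ nodes and spaces $V_j$ spanned by $L_j$ neurons. Let $\mathcal X_0$ be $C(\Omega)$ on the cube. On $\mathbb R^d$ let it consist of the continuous $f$ with $f(z)/(1+|z|)^k\to0$ at infinity. Call the sequence *convergent* if $\|f-I_jf\|\to0$ for every $f\in\mathcal X_0$.

Each $I_j$ uses finitely many values of $f$, so it has the same norm on $\mathcal X_0$ as on $\mathcal X$. For a convergent sequence these norms are bounded, by the uniform boundedness principle. Moreover $\delta(V_j)\to0$, because the Lipschitz class above is compact. Theorem 1 therefore has the following consequences.

**Corollary 1.** *On $\mathbb R^d$, every convergent sequence of interpolation rules has $L_j-n_j\to\infty$. In particular, for any choice of $n$ neurons and $n$ unisolvent nodes, $n=1,2,\dots$, the interpolants of some $f\in\mathcal X_0$ fail to converge to $f$.*

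**Corollary 2.** *On $\Omega$, every convergent sequence of interpolation rules satisfies*

$$\delta(V_j)\ \ge\ c\,(L_j-n_j+1)^{-1/d}\,(\log 2L_j)^{-\gamma},$$

*where $c$ also depends on $\sup_j\|I_j\|$. In particular, if $L_j=n_j$, then accuracy $\delta$ requires at least $\tfrac12\exp(c\,\delta^{-1/\gamma})$ neurons.*

Thus the familiar rate $L^{-1/d}$ must be computed from the surplus. Up to logarithms, the $n$ neurons spent on interpolation do not count towards it.

For random hidden layers the growth is faster still when $d\ge3$, and we determine its order in every dimension.

**Theorem 2.** *Work on $\Omega$. Let $(w_i,b_i)$, $i\le L$, be independent and identically distributed. Suppose that the law of $(w,b)/|(w,b)|$ dominates a positive multiple of surface measure on the set of unit vectors whose hyperplanes meet $\Omega$. Then for large $L$, with probability at least $1-L^{-2}$,*

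$$\frac{c\,\sqrt L}{(\log L)^{2k+3}}\ \le\ \inf_P\|P\|\ \le\ \sqrt L,$$

*where $P$ ranges over the projections of $\mathcal X$ onto $V$, and $c$ also depends on the law.*

The hypothesis covers Gaussian parameters and parameters uniform in $[-1,1]^{d+1}$. The upper bound is the Kadec–Snobar theorem [11], by which every $L$-dimensional subspace of a normed space is the range of a projection of norm at most $\sqrt L$. By the lower bound and the Borel–Cantelli lemma, exact ELM interpolation at $\dim V$ nodes almost surely diverges for some continuous target. This holds even if the nodes are chosen after the weights are known.

## 3. Conclusions

In two or more variables, exact interpolation by threshold or ReLU networks is subject to an obstruction of Faber type. Faber's lower bound is logarithmic, whereas here the Lebesgue constant grows like a power of the inverse accuracy. This bears on the suggestion at the end of [3] that a good selection of input weights might give a robust model. For linear interpolation rules on $\mathbb R^d$, no selection gives both stability under errors in the samples and high accuracy, unless there is a large surplus of neurons.

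Three questions are not settled here. On the cube, Corollary 2 does not exclude a convergent scheme that has no surplus and uses exponentially many neurons. We do not determine the best power of $\delta$ in (3). Finally, the proofs use the singularity of $\sigma$ and do not apply to smooth sigmoids.

## Appendix A

The idea is as follows. The parameters of a finite hidden layer have a hole at some scale near every point. A hole gives a functional that nearly annihilates $V$. The neurons around the hole give a function $\varphi\in V$ supported in a thin slab, and the functional detects a suitable multiple of $\varphi$. So $P$ cannot commute with multiplication along that slab. Summing over slabs of many slopes forces $\|P\|$ to be large.

Bounding projections through traces is a classical method [19]. Oscillating test functions on slabs appear in the network lower bounds of [18], annihilators are familiar in tomography [13], and Radon inversion is a standard tool for SLFNs [14].

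### A.1. Test functionals

Write $z=(x,y)\in\mathbb R^{d-1}\times\mathbb R$ and $B=\{|z|<1/2\}$. We identify $\theta=(a,b)\in\mathbb R^d$ with the affine function $\theta(x)=a\cdot x+b$. Complex valued functions are allowed, which only changes constants.

Up to a positive factor, a neuron either does not depend on $y$ or equals $\sigma(\pm(y-\theta(x)))$. Let $\Theta$ be the finite set of these $\theta$. Since $\sigma(t)+(-1)^k\sigma(-t)=t^k$ for $t\neq0$, every $F\in V$ has, almost everywhere, the form

$$F=F_0+\sum_{\theta\in\Theta}c_\theta(F)\,\sigma(y-\theta(x)), \tag{4}$$

where $F_0$ is a polynomial of degree at most $k$ in $y$ for each $x$. Put $c_\theta(F)=0$ for $\theta\notin\Theta$. If $|\theta|\le1/8$, then $c_\theta(F)$ is determined by $F|_B$, through the jump of $\partial_y^kF$.

A *Gevrey bump* is a compactly supported function $\psi$ with $|\partial^\beta\psi|\le C^{|\beta|+1}(\beta!)^{3/2}$ for all $\beta$. Cutoffs of this kind exist [8, Chapter 1], and they are closed under products. Their Fourier transforms, together with each derivative, are $O(e^{-\sqrt{|\xi|}})$.

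Fix a Gevrey bump $W$ supported in $[-1,1]$ and equal to $1$ on $[-1/2,1/2]$. Put $m=2d+k+3$ and, for $R\ge1$,

$$v(y)=(iR)^{-m}\frac{d^m}{dy^m}\big(W(y)e^{iRy}\big).$$

Then $v(y)=e^{iRy}$ on $[-1/2,1/2]$ and $|v^{(j)}|\le C_jR^j$. This bound also holds for the compactly supported primitives, $-m\le j<0$.

Let $u\ge0$ be a fixed Gevrey bump on $\mathbb R^{d-1}$, supported in $|x|\le1/8$, with $\int u=1$. For a centre $\tau$ with $|\tau|\le1/8$ and a thickness $0<r\le1/8$, define

$$Tf=\int gf\,dz,\qquad g(x,y)=\frac{(-1)^{k+1}}{k!\,r}\,u(x)\,v^{(k+1)}\Big(\frac{y-\tau(x)}r\Big).$$

The function $g$ is supported in $B$. Integration by parts gives $TF_0=0$ and, for every locally bounded $\psi$,

$$T\big(\psi(x)\,\sigma(y-\theta(x))\big)=r^k\int\psi(x)\,u(x)\,v\Big(\frac{\theta(x)-\tau(x)}r\Big)dx. \tag{5}$$

Set $H=1$ on $\mathbb R^d$ and $H=L^{4k+2}$ on the cube. Both theorems rest on the next lemma, which is proved in A.4.

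**Lemma 1.** *Suppose that $|\theta-\tau|\ge4r$ for all $\theta\in\Theta\setminus\{\tau\}$. Then for all $F\in V$,*

$$|TF-r^kc_\tau(F)|\le\eta\,\|F\|,\qquad\text{where }\eta=CHe^{-\sqrt R/2}.$$

We also use one algebraic fact. Let $D=\binom{d+k}{k}$. For any $\theta_0,\dots,\theta_D$ there is a nontrivial relation $\sum_jc_j(y-\theta_j(x))^k=0$. The function

$$\varphi=\sum_{j=0}^Dc_j\,\sigma(y-\theta_j(x)) \tag{6}$$

then vanishes unless $y$ lies between the least and the greatest of the $\theta_j(x)$. If all these neurons have the opposite orientation, their combination equals $\pm\varphi$ almost everywhere and serves in the same way.

### A.2. Proof of Theorem 1

Let $\lambda=\|P\|\ge1$. We may assume $\lambda\le1/\delta$. Take $u>0$ on $|x|\le1/16$ and

$$R=C_*\log^2(2H/\delta).$$

The constant $C_*$ is chosen last, and it makes $\eta\lambda$ smaller than any prescribed constant.

On the cube, $\delta\ge c/L$. Indeed, on some segment of length $1/(L+1)$ in $\overline B$, all elements of $V$ are polynomials of degree at most $k$, while a Lipschitz function can alternate $k+2$ times there with amplitude $c/L$. Hence $R\le C\log^2 2L$ on the cube. In both settings it is enough to prove

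$$\lambda\Big(R^{k+3}\delta+R^{k+1+d/2}\sqrt{s\delta^d}\Big)\ge c. \tag{7}$$

Put $h=C_1R\delta$ and $N=\varepsilon/h$, where $C_1$ is a large constant and $\varepsilon$ a small one. If $N<48$, then (7) follows from $\lambda\ge1$. Assume $N\ge48$.

We claim that for every $\tau\notin\Theta$ with $|\tau|\le1/16$ there are a scale $\rho\in(0,1/N]$, a network $\varphi\in V$, a smooth function $q(x)$ and a test functional $T$ with the following properties.

(i) $|\varphi(x,y)|\le C(1+|x|)^k$, and $\varphi(x,y)=0$ unless $|y-\tau(x)|\le C\rho(1+|x|)$.

(ii) $|\partial^\beta q|\le C_\beta R^{|\beta|}$ for all $\beta$, and $T(q\varphi)\ge c_2>0$.

(iii) $T$ has thickness $r=\varepsilon\rho/4$ and centre within $\rho$ of $\tau$, and $|TF|\le\eta\|F\|$ for all $F\in V$.

We first deduce (7), and then construct these objects.

**A family of slabs.** Fix a slope $a\in N^{-1}\mathbb Z^{d-1}$ with $|a|\le1/32$. Consider the intervals $[b-2\rho,b+2\rho]$ attached to the points $\tau=(a,b)\notin\Theta$ with $|b|\le1/32$. By Vitali's covering lemma, finitely many of them are disjoint and have total length at least $c$. Do this for every slope, and index the selected objects by $\nu$. Then

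$$\sum_\nu\rho_\nu\ge cN^{d-1}.$$

The density $g_\nu$ of $T_\nu$ satisfies $|\rho_\nu g_\nu|\le CR^{k+1}$ and is supported where $|y-\tau_\nu(x)|\le2\rho_\nu$. So the $g_\nu$ belonging to one slope have disjoint supports.

For $z=(x,y)\in B$ define $f_z\in\mathcal X$ by

$$f_z(z')=\sum_\nu\rho_\nu g_\nu(z)\,\big(q_\nu(x)-q_\nu(x')\big)\,\varphi_\nu(z').$$

Let $E=\mathrm{Id}-P$. Applying $P$, evaluating at $z$ and integrating gives the identity

$$\sum_\nu\rho_\nu\big[T_\nu(q_\nu\varphi_\nu)-T_\nu P(q_\nu\varphi_\nu)\big]=\int_B(Pf_z)(z)\,dz+\sum_\nu\rho_\nu T_\nu(q_\nu E\varphi_\nu). \tag{8}$$

By (i)–(iii), the left side has real part at least $(c_2-C\eta\lambda)\sum\rho_\nu\ge cN^{d-1}$. We estimate the two terms on the right.

**The first term.** For fixed $z$, at most one $\nu$ per slope has $g_\nu(z)\ne0$. If also $\varphi_\nu(z')\ne0$, then its slope satisfies

$$|y'-y-a\cdot(x'-x)|\le C(1+|x'|)/N.$$

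At most $CN^{d-2}/\min(1,|x-x'|)$ slopes do so. On the other hand, $|q_\nu(x)-q_\nu(x')|\le CR\min(1,|x-x'|)$. Hence $\|f_z\|\le CR^{k+2}N^{d-2}$, and the first term has modulus at most

$$C\lambda R^{k+2}N^{d-2}. \tag{9}$$

**The second term.** This term vanishes when $s=0$. In general, put $p_\nu=\rho_\nu q_\nu g_\nu$. We first show that for all scalars $t_\nu$,

$$\Big\|\sum_\nu t_\nu p_\nu\Big\|_{L^2}^2\le CR^{2k+2}\sum_\nu\rho_\nu|t_\nu|^2. \tag{10}$$

Let $p^a$ be the part of the sum with slope $a$. For such $\nu$ and $l\le d-1$, consider

$$N^d(\partial_{x_l}+a_l\partial_y)^d\,\partial_y^{-d}p_\nu.$$

Each integration in $y$ gains a factor $r_\nu/R\le1/(NR)$, and each derivative costs at most $CR$. So this function is bounded by $CR^{k+1}$, and it is supported in the same slab as $p_\nu$. Write $(\alpha,\xi)$ for the Fourier variables. Disjointness of supports and Plancherel's theorem give

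$$\int\big(1+N|\alpha/\xi+a|\big)^{2d}\,|\widehat{p^a}|^2\le CR^{2k+2}\sum_{\nu\text{ of slope }a}\rho_\nu|t_\nu|^2.$$

Since $\sum_a(1+N|\alpha/\xi+a|)^{-2d}\le C$, the Cauchy–Schwarz inequality yields (10).

Next fix $z'$. If $\varphi_\nu(z')\ne0$, then $\tau_\nu$ lies within $C/N$ of the hyperplane $\{\theta:\theta(x')=y'\}$. The boxes centred at the $\tau_\nu$ with sides $1/N,\dots,1/N,\rho_\nu$ have disjoint interiors and lie in a bounded set. Comparing volumes, the sum of $\rho_\nu$ over these $\nu$ is at most $CN^{d-2}$. By (10), the operator $U\psi=\sum_\nu\rho_\nu T_\nu(q_\nu\psi)\,\varphi_\nu$ therefore satisfies

$$\|U\psi\|\le CR^{k+1}N^{(d-2)/2}\,\|\psi\|_{L^2(B)}.$$

The space $E(V)$ has dimension at most $s$. Let $(e_i)$ be a real orthonormal basis of its image in $L^2(B)$, and put $\kappa_z=\sum_ie_i(z)e_i$. Expanding each $E\varphi_\nu$ in this basis shows that the second term in (8) equals $\int_B(EU\kappa_z)(z)\,dz$. As $\int_B\|\kappa_z\|_{L^2}\,dz\le C\sqrt s$, its modulus is at most

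$$C\lambda R^{k+1}N^{(d-2)/2}\sqrt s. \tag{11}$$

From (8), (9) and (11),

$$c\le\lambda\Big(R^{k+2}/N+R^{k+1}\sqrt{s/N^d}\Big).$$

This is (7), because $1/N=CR\delta$.

**Construction of $\rho,\varphi,q,T$.** We first show that $\Theta$ has no large holes:

$$\operatorname{dist}(\tau,\Theta)\le h\qquad\text{whenever }|\tau|\le1/8. \tag{12}$$

Suppose not. Take $T$ with centre $\tau$ and thickness $r=h/4$, and put $f=rR^{-k-1}\bar g$. Then $\|f\|\le C$ and $Tf\ge cR^{k+1}$, and $f$ has Lipschitz constant at most $CR/r$. So some $F\in V$ has $\|f-F\|\le C\delta R/r\le C/C_1$. The functional $T$ has norm at most $CR^{k+1}$. For large $C_1$ we obtain $|TF|\ge c$ and $\|F\|\le C$, contrary to Lemma 1. This proves (12).

Now let $\tau\notin\Theta$ and $|\tau|\le1/16$. Let $\rho$ be the largest number in $(0,1/N]$ for which some $\tau'$ satisfies

$$|\tau'-\tau|\le\rho,\qquad\operatorname{dist}(\tau',\Theta)\ge\varepsilon\rho.$$

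Small numbers qualify, and the maximum is attained by compactness. Take $T$ with centre $\tau'$ and thickness $r=\varepsilon\rho/4$. Lemma 1 gives (iii).

Every point within $3\rho$ of $\tau$ lies within $3\varepsilon\rho$ of $\Theta$. This follows from maximality if $3\rho\le1/N$, and from (12) otherwise. Put $t_j=j/(64D)$ for $0\le j\le2D$. We can thus find $\theta_j\in\Theta$ with

$$\theta_j(x)-\tau'(x)=\rho\,\big(x_1-t_j+O(\varepsilon(1+|x|))\big). \tag{13}$$

Among the corresponding neurons, $D+1$ have the same orientation. Form $\varphi$ from them as in (6), with $\max|c_j|=\rho^{-k}$. Then (i) holds. Define $q$ by

$$\overline{q(x)}=\rho^k\sum_jc_j\,v\Big(\frac{\theta_j(x)-\tau'(x)}r\Big).$$

Its derivatives obey (ii), and (5) gives $T(q\varphi)=(\varepsilon/4)^k\int u|q|^2$.

By (13), on the support of $u$ the $j$th term of $q$ vanishes unless $|x_1-t_j|\le C\varepsilon$. Fix $\varepsilon$ so small that these sets are disjoint. A term with $|c_j|=\rho^{-k}$ has modulus $1$ on a slab of width at least $c\varepsilon$, passing within $C\varepsilon$ of $(t_j,0,\dots,0)$. Hence $\int u|q|^2\ge c$. This proves (ii), and with it Theorem 1. ∎

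### A.3. Proof of Theorem 2

Let $\lambda=\|P\|$. We may assume $\lambda\le\sqrt L$. Take $R=C_*\log^2L$, so that $\eta\lambda$ is small.

Fix a cube $K\subset\{|\theta|\le1/8\}$. Up to positive factors, the law of a neuron is a mixture with a component of positive weight equal to the law of $\sigma(y-\theta(x))$, with $\theta$ uniform in $K$. Divide $K$ into $N^d$ equal cells, where $N=\lfloor L^{1/d}\rfloor$.

Mark a cell if it contains exactly $D+1$ samples of the uniform component and at most $C_3$ other samples. The first condition has probability bounded below, and the second fails for at most $L/C_3$ cells. Choose $C_3$ large. By the bounded differences inequality, at least $cL$ cells are marked, with probability $1-e^{-cL}$. Condition on everything except the positions of the uniform samples inside the marked cells. These positions are independent and uniform.

In each marked cell $\nu$ choose $D+1$ balls of radius $r=c/N$. Take them at distance at least $4r$ from one another, from the other samples and from the boundary of the cell. Let $\omega_\nu\in[0,1]$ be a product of scaled copies of a fixed Gevrey bump, the $j$th supported in the $j$th ball and evaluated at the $j$th uniform sample. Then $\mathbb E\omega_\nu\ge c$, so $\sum\omega_\nu\ge cL$ with probability $1-e^{-cL}$.

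When $\omega_\nu\ne0$, form $\varphi_\nu$ from the $D+1$ samples as in (6). Normalize it so that a coefficient of largest modulus equals $r^{-k}$, and let $\tau_\nu$ be the corresponding sample. These choices can be made measurably and can depend only on the differences of the samples, since a shear in $y$ preserves polynomial relations. We have $\|\varphi_\nu\|\le C$.

Let $T_\nu^\pm$ have centre $\tau_\nu$, thickness $r$, and bumps $u_\pm$ supported where $\pm x_1\ge1/16$. Let $\chi_++\chi_-=1$ be a smooth partition of unity in $x_1$, with $\chi_\pm=0$ where $\pm x_1\le-1/32$. Since $P\varphi_\nu=\varphi_\nu$, Lemma 1 gives

$$1=r^kc_{\tau_\nu}(\varphi_\nu)=T_\nu^+P(\chi_-\varphi_\nu)+T_\nu^-P(\chi_+\varphi_\nu)+O(\eta\lambda).$$

Multiply by $r\omega_\nu$ and sum. This yields

$$cN^{d-1}\le C\lambda\sup_{z,\pm}\|f_z^\pm\|,\qquad f_z^\pm(z')=\chi_\mp(z')\sum_\nu\omega_\nu\,r g_\nu^\pm(z)\,\varphi_\nu(z'). \tag{14}$$

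Fix $z$ and $z'$. The terms of this sum are independent and bounded by $CR^{k+1}$. The function $f_z^\pm(z')$ vanishes unless $|x_1-x_1'|\ge1/32$. In that case the hyperplanes $\{\theta(x)=y\}$ and $\{\theta(x')=y'\}$ are transversal. Only the $O(N^{d-2})$ cells within $C/N$ of both can contribute.

The terms also have negligible means. Choose an affine function $e$ with bounded coefficients such that $e(x)=1$ and $e(x')=0$. Translating all $D+1$ samples of a cell by $te$ leaves $\varphi_\nu(z')$ unchanged and shifts the argument of $v^{(k+1)}$ by $t/r$. As a function of $t/r$, the weight $\omega_\nu$ is a Gevrey bump with uniform constants. By Plancherel's theorem, the integral of the term over $t$ is $O(re^{-\sqrt R/2})$. Integrating over the remaining variables shows that its mean is $O(e^{-\sqrt R/2})$, which is at most $1/L$.

For any fixed $A$, Hoeffding's inequality now gives

$$|f_z^\pm(z')|\le C_AR^{k+1}\sqrt{N^{d-2}\log L} \tag{15}$$

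with probability at least $1-L^{-A}$. Apply this on a net of mesh $L^{-3}$ in $\Omega\times\Omega$. For $k\ge1$ the function $f_z^\pm(z')$ is $O(L^3)$-Lipschitz in $(z,z')$, so (15) holds everywhere.

For $k=0$ we must also count jumps. A given cell has a hyperplane passing within $CL^{-3}$ of a given net point with probability $O(L^{-2})$. So more than $A$ cells do so with probability $O(L^{-A})$. For large $A$ the jumps therefore add only $O(R^{k+1})$.

The functions $f_z^\pm$ do not depend on $P$. Hence, with probability at least $1-L^{-2}$, (14) and (15) give $\lambda\ge cN^{d/2}(\log L)^{-2k-3}$ for every $P$. ∎

### A.4. Proof of Lemma 1

The first step controls a network outside the cube, with no assumption on its weights.

**Lemma 2.** *Every $F\in V$ agrees almost everywhere on $B$ with a function $\tilde F$ of the form (4) such that $|\tilde F(z)|\le CH\|F\|(1+|z|)^k$ almost everywhere on $\mathbb R^d$.*

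**Proof.** On $\mathbb R^d$ take $\tilde F=F$. On the cube, write $F$ almost everywhere as a polynomial of degree at most $k$ plus $\sum c_i\sigma(\ell_i)$. Here the $\ell_i$ are affine functions with unit gradients and distinct zero sets. Measure the distance between two hyperplanes by $\min_\pm|\ell_i\pm\ell_j|$, where $|\cdot|$ is the Euclidean norm of the coefficients.

Let $\rho_0=c_0/L$ with $c_0$ small. For $\rho=\rho_0,\rho_0/2,\rho_0/4,\dots$, a *$\rho$-cluster* is a connected component of the graph joining hyperplanes at distance less than $\rho$. Retain the $\rho_0$-clusters that have a member meeting $B$, together with their subclusters. Changing the sign of an $\ell_i$ only alters $c_i$ and the polynomial. So we may assume $|\ell_i-\ell_j|\le L\rho$ within every retained $\rho$-cluster.

For such a cluster $S$ and any $j\in S$, we claim that $p_S=\sum_{i\in S}c_i\ell_i^k$ satisfies

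$$|p_S(z)|\le CL^{3k+1}\|F\|\,\big(1+|z|+|\ell_j(z)|/\rho\big)^k. \tag{16}$$

To prove this, use orthonormal coordinates with $y=\ell_j$, centred at the point of that hyperplane nearest to $0$. The cylinder $|x|,|y|\le1/8$ lies in $\Omega$. Each $\ell_i$ with $i\in S$ increases in $y$ and vanishes at a height $y_i(x)=O(L\rho)$.

For $i\in S$ and $i'\notin S$, the affine function $\ell_{i'}(x,y_i(x))$ has the form $\ell_{i'}-t\ell_i$. Its coefficient norm is at least $c\rho$, because both gradients have length one and the two hyperplanes are at distance at least $\rho$. So its modulus is below $\beta\rho$ on at most a fraction $C\beta$ of the ball $|x|\le1/8$. Take $\beta=c/L^2$. Then for at least half of these $x$, every knot of the spline $F(x,\cdot)$ that comes from $S$ is at distance at least $\beta\rho$ from all knots that do not.

For such $x$, divide the knots from $S$ into maximal runs uninterrupted by other knots. On intervals of length $\beta\rho$ just before and just after a run, $F(x,\cdot)$ is a polynomial bounded by $\|F\|$. Both polynomials are therefore bounded everywhere by $CL^{3k}\|F\|(1+|y|/\rho)^k$. Their difference is the part of $p_S$ belonging to that run.

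Summing over runs, $p_S(x,\rho y)$ is bounded by $CL^{3k+1}\|F\|$ on half of the set $|x|\le1/8$, $|y|\le1$. By the Remez inequality [2], a polynomial of degree $k$ that is bounded by $1$ on half of a fixed convex body has bounded coefficients. This proves (16).

Let $F_1$ be the sum of the retained neurons, and fix $z$. Partition the retained indices with $\ell_i(z)>0$ into the maximal clusters contained in that set. Then $F_1(z)=\sum_Sp_S(z)$. For each $S$ take the largest $\rho$ for which it is a $\rho$-cluster. We have

$$|\ell_j(z)|/\rho\le CL(1+|z|),\qquad j\in S.$$

This is immediate if $\rho=\rho_0$. Otherwise the $2\rho$-cluster containing $S$ has a member with $\ell_i(z)\le0$, and then $0<\ell_j(z)\le2L\rho(1+|z|)$.

So (16) gives $|F_1(z)|\le CL^{4k+2}\|F\|(1+|z|)^k$. On $B$, the difference $F-F_1$ is almost everywhere a polynomial of degree at most $k$, bounded by $CL^{4k+2}\|F\|$. Adding this polynomial to $F_1$ gives $\tilde F$. ∎

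For smooth $\Gamma$ on $\mathbb R^d$, put $\|\Gamma\|_m=\max_{|\beta|\le m}\sup_\theta(1+|\theta|)^m|\partial^\beta\Gamma(\theta)|$.

**Lemma 3.** *If $F$ has the form (4), for any finite set $\Theta$, and $|F(z)|\le(1+|z|)^k$ almost everywhere, then $\big|\sum_\theta c_\theta(F)\Gamma(\theta)\big|\le C\|\Gamma\|_m$.*

**Proof.** Define

$$\Psi(x,y)=(2\pi)^{-d}\int_{\mathbb R}|\xi|^{d-1}\,\widehat\Gamma(\xi x,\xi)\,e^{i\xi y}\,d\xi.$$

The substitution $\alpha=\xi x$ in the Fourier inversion formula gives $\Gamma(\theta)=\int\Psi(x,\theta(x))\,dx$.

To estimate $\partial_y^j\Psi$, substitute $\xi=t/(1+|x|^2)^{1/2}$ and integrate by parts $d+j$ times. This is possible because the derivative of that order of $|t|^{d-1}t^j$ is a multiple of the Dirac mass. We obtain

$$|\partial_y^j\Psi(z)|\le C\|\Gamma\|_m(1+|z|)^{-d-j},\qquad0\le j\le k+1.$$

Integration by parts in $y$ now gives

$$\sum_\theta c_\theta(F)\Gamma(\theta)=\frac{(-1)^{k+1}}{k!}\int_{\mathbb R^d}F\,\partial_y^{k+1}\Psi\,dz,$$

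and the integrand is at most $C\|\Gamma\|_m(1+|z|)^{-d-1}$ in modulus. ∎

We can now prove Lemma 1. Let $G(\theta)=\int u(x)v(\theta(x))\,dx$, so that $G(0)=1$. By (5),

$$TF=T\tilde F=\sum_\theta r^kc_\theta(\tilde F)\,G\Big(\frac{\theta-\tau}r\Big).$$

The term $\theta=\tau$ equals $r^kc_\tau(F)$. In all the other terms we may replace $G$ by $\chi G$, where $\chi$ is smooth, vanishes for $|\theta|\le3$ and equals $1$ for $|\theta|\ge4$.

On the support of $G$ we have $|b|\le1+|a|/8$. Hence $|a|\ge1$ and $|\theta|\le C|a|$ on the support of $\chi G$. Moreover,

$$G(a,b)=\frac1{2\pi}\int\widehat u(-\xi a)\,(\xi/R)^m\,\widehat W(\xi-R)\,e^{i\xi b}\,d\xi.$$

For $|a|\ge1$ we have $\tfrac12\sqrt{|\xi||a|}+\sqrt{|\xi-R|}\ge\tfrac12\sqrt R$. So for $|\beta|\le m$,

$$|\partial^\beta G|\le Ce^{-\sqrt R/2}\int(1+|\xi|)^m|\xi|^me^{-\sqrt{|\xi||a|}/2}\,d\xi\le Ce^{-\sqrt R/2}|a|^{-m}.$$

Thus $\|\chi G\|_m\le Ce^{-\sqrt R/2}$.

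The function $\tilde F(x,\tau(x)+ry)$ has the form (4), with parameters $(\theta-\tau)/r$ and coefficients $r^kc_\theta(\tilde F)$. By Lemma 2 it is bounded by $CH\|F\|(1+|z|)^k$. Lemma 3, applied to this function and to $\Gamma=\chi G$, completes the proof. ∎
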